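# Topological Obstructions to Learning Over All Contracting and Lipschitz Closed-Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable-by-design policy class maps a connected parameter set continuously to controllers with closed-loop guarantees. We show that, for partially-observed nonlinear plants with unknown additive disturbances, such a class cannot in general cover the contracting and Lipschitz closed loops, even approximately. Our controllers are deterministic and time-invariant, but may be nonlinear, nonsmooth, and of any finite order. For every bounded open set $U\subset\mathbb R^m$ containing the origin, we construct a smooth, open-loop contracting, single-input single-output plant whose set of admissible controllers retracts onto $U$. For one plant with 46 states, this set has infinitely many connected components. An obstruction also occurs on open sets of plants, for any prescribed positive bound on the disturbances. There, a static gain removes almost all of the long-run cost of a periodic disturbance, while every stable-by-design class containing the zero base controller removes almost none of it.

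## I. Introduction

One way to obtain guarantees in learning-based control is to build them into the policy class. If every parameter vector gives a stable and robust closed loop, then any optimizer can be used for training. Ideally the class is also complete, so that no good controller is excluded.

The Youla parameterization achieves both goals for linear plants. This paper asks whether any policy class can achieve both for partially-observed nonlinear plants, when stability means contraction and robustness means a Lipschitz response to unknown disturbances. For time-invariant policies the answer is negative in general, and the reason does not depend on the architecture.

### A. Previous work on Youla parameterizations

Wang et al. [3] combined the classical parameterization [5] with recurrent equilibrium networks (RENs) [4]. For a linear plant, their architecture gives exactly the contracting and Lipschitz closed loops as the parameter $\mathcal Q$ ranges over contracting and Lipschitz systems.

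Barbara, Wang and Manchester [1] extended this architecture to nonlinear plants. Their guarantee holds without unknown disturbances, while their converse concerns closed loops that tolerate such disturbances. Their Example 1 shows that the guarantee can fail in the second setting.

The sequel [2] asks for a policy class that is stable by design, smoothly parameterized by $\mathbb R^N$, and ideally complete. It gives exact Youla parameterizations when one of nonlinearity, partial observation and incremental stability is dropped. When all three are present, it proves a weaker "d-tube" guarantee, and recovers contraction by restricting the gain of $\mathcal Q$. Other results treat non-incremental stability [6], disturbance-free contraction [7] and local exponential stability [8].

The counterexamples in [1], [2] concern a particular architecture. They leave open whether a different construction could be both stable by design and complete.

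### B. Topology of sets of controllers

For linear plants, stabilizing static output-feedback gains can form a disconnected set [9], and decentralized gains can form exponentially many components [10]. These effects come from restricting the controller. Full-order stabilizing or $\mathcal H_\infty$-constrained controllers form at most two components, related by a change of controller coordinates [11], [12]. Topological obstructions to convex reformulations are studied in [13]. Here we restrict neither the order nor the structure of the controller, and we do not require it to be linear.

Our construction places a simultaneous stabilization problem [14] inside one nonlinear plant. It borrows several known ideas:

- global linearization by a difference inclusion [15];
- a repeated complex scalar uncertainty to test a spectral radius [16];
- a block lifting to encode constrained switching [17];
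- descriptions of general sets by convex and reverse-convex constraints [18];
- maps that vary slowly in the logarithm of the radius [19].

The first theorem is a universality statement in the spirit of Mnëv [20].

### C. Contributions

For time-invariant controllers of any finite order, under unknown additive disturbances, we prove the following.

1. Every bounded open set containing the origin is a retract of the set of admissible controllers of some smooth, stable, single-input single-output plant.
2. For one such plant, no finite collection of stable-by-design policy classes is dense in the admissible controllers.
3. For suitable plants and a periodic disturbance-rejection task, starting from the zero base controller forfeits almost all achievable improvement. This persists under small perturbations of the plant, and requires stability only under bounded disturbances.

### D. Notation

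We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|x\|_T^2=\sum_{t=0}^T|x_t|^2$. The spectral radius is $\rho(\cdot)$, and $e_1=(1,0)^\top$. Complex spaces are viewed as real spaces when used as state spaces.

An $N$-periodic scalar sequence is identified with its values at $t=0,\dots,N-1$. The amplitude of a sequence $d$ is $\sup_t|d_t|$. For a pair $v^+,v^-$ we put $\Delta v=\frac12(v^+-v^-)$.

### E. Definitions

Consider a system $\bar x_{t+1}=F(\bar x_t,v_t)$ with continuous $F$, input $v$ and output $z$.

**Definition 1 (Contraction).** The system is *contracting* if there are a norm and an $\alpha<1$ such that $F(\cdot,v)$ is $\alpha$-Lipschitz in that norm for every $v$.

The square of a nearby smooth norm then gives the Lyapunov function required in [1, Def. 1]. The next two notions follow [1].

**Definition 2 (Contraction with transients).** There is an $\alpha<1$ such that any two solutions with the same input satisfy $|\bar x^1_t-\bar x^2_t|\le\beta\alpha^t$. The finite constant $\beta$ may depend on the solutions.

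**Definition 3 (Lipschitz with transients).** There are a constant $\gamma$ and a finite function $\kappa$ such that any two solutions satisfy
$$\|z^1-z^2\|_T\le\gamma\|v^1-v^2\|_T+\kappa(\bar x_0^1,\bar x_0^2)\qquad\text{for all }T.$$
The system is *Lipschitz* if $\kappa$ can be taken to vanish for equal initial states.

**Definition 4 (Entrainment).** The system *entrains* to an $N$-periodic input if, under that input, it has an $N$-periodic solution to which all solutions converge.

## II. Problem statement

We consider plants with a scalar control and a scalar measurement,
$$x_{t+1}=f(x_t)+B(u_t+r_t)+d_{x,t},\qquad y_t=Cx_t+d_{y,t}.\tag{1}$$
The reference $r$ is known and the disturbance $d=(d_x,d_y)$ is unknown. A *controller* is any system
$$\mathcal K:\qquad \phi_{t+1}=h(\phi_t,r_t,y_t),\qquad u_t=g(\phi_t,r_t,y_t)\tag{2}$$
with a finite-dimensional Euclidean state and continuous maps $h,g$. The closed loop has input $(r,d)$ and output $z=(x,u)$.

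A controller is *admissible* if its closed loop satisfies Definitions 2 and 3. It is *strongly admissible* if the closed loop is contracting and Lipschitz. Let $\mathfrak K$ be the set of admissible controllers of all orders. Our necessary conditions use the weaker notion and our constructed controllers satisfy the stronger one, so the results also apply to any notion in between.

A family $(\mathcal K_\theta)_{\theta\in\Theta}$ is *stable by design* if it lies in $\mathfrak K$. We ask whether a continuously parameterized family can be stable by design and also cover $\mathfrak K$, or at least contain nearly optimal controllers.

## III. The set of admissible controllers

### A. Steady-state responses

Every admissible closed loop entrains to every periodic input (Lemma 1). We give $\mathfrak K$ the *steady-state topology*: the coarsest one in which the periodic response $z$ to each periodic disturbance, with $r=0$, depends continuously on the controller. This topology does not see the realization or the order of a controller.

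We will use one particular experiment. Fix a period $N$, and let $p_t=1$ if $N$ divides $t$ and $p_t=0$ otherwise. Put
$$d^\star=(-Bp,\;p).$$
Let $u^\pm$ be the steady-state controls under $d=\pm d^\star$ and $r=0$. For $m\le N$, define the continuous map
$$\mathcal R:\mathfrak K\to\mathbb R^m,\qquad \mathcal R(\mathcal K)=(\Delta u_0,\dots,\Delta u_{m-1}).$$

### B. Assumptions

The plants we construct have the following properties.

**H1)** *Smooth dynamics:* $f$ is infinitely differentiable and globally Lipschitz, with $f(0)=0$.

**H2)** *Stable open loop:* the controller $u=0$ is strongly admissible.

Such a plant meets all five assumptions of [1], with the zero base controller and a copy of the plant as the observer.

By a *policy class* we mean a family $(\mathcal K_\theta)_{\theta\in\Theta}$ of any fixed order with the following properties.

**H3)** *Continuity:* $h_\theta$ and $g_\theta$ are jointly continuous in $\theta$ and their arguments.

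**H4)** *Connected parameters:* $\Theta$ is a connected metric space.

This includes the Youla-REN, recurrent networks with ReLU or smooth activations, and such models with convex constraints on their weights.

### C. Theoretical results

The first result says that the steady-state responses achievable by admissible controllers can form any bounded open set around the origin.

**Theorem 1.** *Let $U\subset\mathbb R^m$ be bounded and open, with $0\in U$, and let $N\ge4m+1$. There is a plant (1) satisfying H1 and H2, with $(4m+5)N+1$ states, such that:*

1. *Every admissible controller has $\mathcal R(\mathcal K)\in U$.*
2. *There is a continuous map $k:U\to\mathbb R^{2m}$, with $k(0)=0$, for which each linear controller*
$$\mathcal K_a:\qquad u_t=\sum_{l=0}^{2m-1}k_l(a)\,y_{t-l}\tag{3}$$
*is strongly admissible and has $\mathcal R(\mathcal K_a)=a$.*

*In particular, $U$ is homeomorphic to a retract of $\mathfrak K$.*

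The proof is in the appendix. Its main observation is that a controller cannot distinguish two situations that produce the same measurements. If $\mathcal R(\mathcal K)\notin U$, we make the plant reproduce both runs of the experiment under two disturbances that are arbitrarily close. This contradicts the Lipschitz bound, and it requires no derivative of the controller. The main work is to give the plant this ability for every response outside $U$ while keeping every $\mathcal K_a$ contracting.

**Corollary 1.** *There is a plant with 46 states, satisfying H1 and H2, for which $\mathfrak K$ has infinitely many connected components. No finite union of stable-by-design policy classes is dense in $\mathfrak K$. Any such union misses a neighborhood of a strongly admissible linear controller with two taps.*

*Proof.* Take $m=1$, $N=5$ and $U=(-1,1)\setminus\{1-1/n:n\ge2\}$. Each of the infinitely many intervals of $U$ has a preimage under $\mathcal R$ that is open and closed and contains some $\mathcal K_a$. By Lemma 1 and H4, a stable-by-design policy class meets only one of these preimages. ∎

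**Corollary 2.** *Every nonempty finite simplicial complex is homeomorphic to a retract of $\mathfrak K$ for some plant satisfying H1 and H2.*

*Proof.* Embed the complex as a polyhedron through the origin. Take $U$ to be a bounded open neighborhood that retracts onto it. ∎

Taking a circle shows that even the component of the base controller need not be contractible.

One might hope that the missed controllers offer little benefit, or that the obstruction needs very large disturbances or an exactly tuned plant. The second result rules out each of these possibilities. For a periodic disturbance $d^\circ$, define
$$J(\mathcal K)=\lim_{T\to\infty}\frac1T\,E\sum_{t=0}^{T-1}|x_t|^2,$$
where $r=0$ and $d=\pm d^\circ$ with equal probability. If the closed loop entrains to both signals, the limit exists and does not depend on the initial state.

**Theorem 2.** *Let $\eta\in(0,1)$ and $\bar d>0$. There are a plant (1) satisfying H1 and H2, a 5-periodic disturbance $d^\circ$ of amplitude at most $\bar d$, and a $\delta>0$ with the following properties. They hold also after adding to $f$ any map $\tilde f$ whose supremum norm and Lipschitz constant are at most $\delta$.*

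1. *The controllers $\mathcal K^0:u=0$ and $\mathcal K^1:u=y$ are strongly admissible, $J(\mathcal K^0)>0$, and*
$$J(\mathcal K^1)\le\eta\,J(\mathcal K^0).$$
2. *Consider any policy class containing a controller whose output is identically zero. Suppose that, for $r=0$, all its closed loops entrain to all 5-periodic disturbances of amplitude at most $\bar d$. Then*
$$J(\mathcal K_\theta)\ge(1-\eta)\,J(\mathcal K^0)\qquad\text{for every }\theta\in\Theta.$$

The proof finds a bounded open set of steady-state responses that contains the base response. Any controller whose response lies on its boundary has two different periodic solutions under a single small disturbance.

**Remark 1.** Part 2 assumes no convergence rate and no Lipschitz bound. It therefore applies to every stability requirement that implies entrainment to these disturbances.

## IV. Discussion

**1) Consequences for learning.** For the plants of Theorem 2, a policy class that contains the base controller and improves on it appreciably must contain a closed loop that fails to entrain. A different observer, a larger network or a better optimizer cannot change this. Thus the loss of contraction seen in [1], [2] cannot in general be repaired within time-invariant policy classes while keeping completeness. The positive theorems of those papers are consistent with ours, since they exclude unknown disturbances, weaken the guarantee, or restrict the class.

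**2) Scope.** The plants are constructed, and we do not claim that typical physical plants behave this way. Theorem 1 gives a retract of $\mathfrak K$, not its full homotopy type. Theorem 2 concerns a long-run cost under periodic disturbances. We make no claim about white-noise or finite-horizon costs, or about time-varying or randomized controllers.

## Appendix: Proofs of theorems

We need four lemmas. The first uses a standard compactness argument for dissipative maps [21].

**Lemma 1.** *An admissible closed loop entrains to every periodic input. If a family indexed by a metric space satisfies H3, and all its closed loops entrain to a given periodic input, then the periodic solution depends continuously on $\theta$.*

*Proof.* Let $P$ be the closed-loop map over one period $N$. Definition 2, applied to the solutions from $\bar x$ and $P\bar x$, gives $|P^{n+1}\bar x-P^n\bar x|\le\beta\alpha^{nN}$. Hence $P^n\bar x$ converges to a fixed point of $P$. The corresponding periodic solution attracts all others, again by Definition 2.

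For the second claim, fix $\theta_0$ and write $P=P_{\theta_0}$. Let $\mathcal B$ be the closed unit ball around the fixed point of $P$. Every point is sent into the interior of $\mathcal B$ by some positive iterate of $P$. By compactness, there is an $n_0$ such that every point of $\mathcal B$ returns to $\mathcal B$ within $n_0$ steps. All forward orbits from $\mathcal B$ therefore lie in the compact set $\mathcal W=\bigcup_{n=0}^{n_0}P^n\mathcal B$.

Take a closed ball $\mathcal B'$ containing $\mathcal W$ in its interior. Compactness gives an $n_1\ge1$ such that every point of $\mathcal B'$ enters $\mathcal B$ within $n_1$ steps. Thus $P^{n_1}\mathcal B'\subset\mathcal W$, and $P_\theta^{n_1}\mathcal B'\subset\mathcal B'$ for $\theta$ near $\theta_0$.

By Brouwer's theorem, $P_\theta$ has a periodic point in $\mathcal B'$. This point must be its globally attracting fixed point. As $\theta\to\theta_0$, every limit of these points is fixed by $P$. Uniqueness gives continuity. ∎

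From now on $L=2m$. The next lemma describes $U$ by a simultaneous stabilization problem in which the feedback gain $q$ acts very weakly.

**Lemma 2.** *There is an absolute constant $\beta_0\ge1$ with the following property. Let $U$ be as in Theorem 1 and let $\varepsilon>0$. There are compact families $\mathcal H_0,\dots,\mathcal H_m$ of affine maps*
$$H:\mathbb C^L\to\mathbb C^{2\times2},\qquad H(q)=H(0)+Gq\,e_1^\top,\qquad\|G\|\le\varepsilon,$$
*and a continuous map $k:U\to U\times[-1,1]^m$, with first block $a$ and $k(0)=0$, such that:*

*(i) For each $a\in U$ there is an $\alpha_a<1$ such that any product of $n$ matrices $H(k(a))$ from one family has norm at most $\beta_0\alpha_a^n$.*

*(ii) If $q=(a,b)\in\mathbb C^m\times\mathbb C^m$ belongs to the open set*
$$\Omega=\{q:\rho(H(q))<1\text{ for all }H\in\mathcal H_0\cup\dots\cup\mathcal H_m\},$$
*then $\operatorname{Re}a\in U$.*

*(iii) If $U=a^*-U$ for some $a^*$, we can arrange that $k(a^*)=(a^*,0)$.*

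*Proof.* We first prove (i) and (ii) for a nonempty open $U\subset(-\frac1{20},\frac1{20})^m$, without requiring $0\in U$ or $k(0)=0$.

*a) A nonconvex constraint.* Put $\tau=\min\{\frac12,\frac\varepsilon3\}$. Let $\mathcal X\subset\mathbb C^2$ be the box in which all real and imaginary parts lie in $[-\frac1{10},\frac1{10}]$. For scalars $(a,b)\in\mathcal X$, consider
$$A(a,b)=\begin{bmatrix}2ia-1&1\\ ia+b&0\end{bmatrix}.$$
Its eigenvalues are $ia+\mu_\pm$, where
$$\mu_\pm=-\tfrac12\pm\sqrt{\tfrac14+b-a^2}.$$
Since $|b-a^2|<\frac14$, they are distinct and holomorphic near $\mathcal X$. Hence $\varrho(a,b):=\rho(I+\tau A(a,b))$ is Lipschitz on $\mathcal X$. The spectral projections of $A$ are bounded on $\mathcal X$ and do not depend on $\tau$. So, for an absolute constant $\beta_0\geq1$,
$$\|(I+\tau A)^n\|\le\beta_0\varrho^n.\tag{4}$$

For real $(a,b)\in\mathcal X$ we have $0<1+\tau\mu_-<1+\tau\mu_+$. Therefore
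$$\varrho^2=(1+\tau\mu_+)^2+\tau^2a^2,$$
and $\partial\varrho/\partial b$ has a positive lower bound. Using $b=a^2+\mu_+^2+\mu_+$, we find that $\varrho=1$ exactly when
$$b=\psi(a):=\frac{2-\tau}{\tau^2}\Big(1-\sqrt{1-\tau^2a^2}\Big).$$
Note that $0\le\psi(a)\le2a^2$ and $\psi''\ge\frac32$.

Compare a complex point with its real part. The Lipschitz bound and the lower bound on $\partial\varrho/\partial b$ give a constant $\Lambda>0$ such that, on $\mathcal X$,
$$\varrho(a,b)<1\ \Longrightarrow\ \operatorname{Re}b-\psi(\operatorname{Re}a)\le\Lambda\big(|\operatorname{Im}a|+|\operatorname{Im}b|\big).\tag{5}$$

Now write $q=(a,b)\in\mathbb C^m\times\mathbb C^m$. For $1\le j\le m$, let $\mathcal H_j$ consist of the single map $q\mapsto I+\tau A(a_j,b_j)$. It has the required form, with $\|G\|\le3\tau\le\varepsilon$.

*b) Convex constraints.* Let $\mathcal L$ be the compact family of affine functions of the following two kinds. The first kind is
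$$\ell(q)=\tfrac1{10}-i^nq_l,$$
for each coordinate $l$ and $n=0,1,2,3$. The second kind is
$$\ell(q)=\sum_{j=1}^m\big[b_j-\psi(a_j')-\psi'(a'_j)(a_j-a'_j)\big]+i\Lambda\,\varsigma^\top(q-q').$$
Here $a'\in[-\frac1{10},\frac1{10}]^m\setminus U$, $\varsigma\in\{\pm1\}^L$, and $q'=(a',\psi(a'))$, with $\psi$ applied to each entry. For a small $\tau_0>0$ chosen below, put
$$\mathcal H_0=\{q\mapsto\operatorname{diag}(1-\tau_0\ell(q),\,0):\ell\in\mathcal L\}.$$

The set $\Omega$ is open because the families are compact. If $q\in\Omega$, then $\operatorname{Re}\ell(q)>0$ for all $\ell\in\mathcal L$. The functions of the first kind force $(a_j,b_j)\in\mathcal X$ for all $j$.

Suppose that $\operatorname{Re}a\notin U$. Choose $a'=\operatorname{Re}a$, and let $\varsigma$ list the signs of $\operatorname{Im}q$. Summing (5) over $j$ gives $\operatorname{Re}\ell(q)\le0$, a contradiction. This proves (ii).

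*c) Stabilizing gains.* For $a\in U$, let $D(a)=\operatorname{dist}(a,\mathbb R^m\setminus U)\in(0,\frac1{20}]$. Define
$$k(a)=(a,\hat b(a)),\qquad \hat b_j(a)=\psi(a_j)-\frac{D(a)^2}{4m}.$$
All entries are real and have modulus at most $\frac1{20}$. Since $\hat b_j(a)<\psi(a_j)$, (4) proves (i) for $\mathcal H_1,\dots,\mathcal H_m$.

For $\ell$ of the second kind, $D(a)\le|a-a'|$ and $\psi''\ge\frac32$ give
$$\operatorname{Re}\ell(k(a))\ge\tfrac34|a-a'|^2-\tfrac14D(a)^2\ge\tfrac12|a-a'|^2.$$
Also $\ell(q')=0$, so $|\ell(k(a))|$ is at most a constant times $|a-a'|$. For $\ell$ of the first kind, $\operatorname{Re}\ell(k(a))\ge\frac1{20}$ and $|\ell(k(a))|\le\frac3{20}$.

Thus $|\ell(k(a))|^2\le c\operatorname{Re}\ell(k(a))$, with $c$ independent of $a$ and $\ell$. Choose $\tau_0\le1/c$ small enough that $\|G\|\le\varepsilon$ throughout $\mathcal H_0$. Then
$$|1-\tau_0\ell(k(a))|^2\le1-\tau_0\operatorname{Re}\ell(k(a))\le1-\tfrac12\tau_0D(a)^2.$$
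This proves (i) for $\mathcal H_0$.

*d) General $U$.* Choose $o\in\mathbb R^m$ and $\sigma\in(0,1]$ such that $U'=\sigma(U-o)$ lies in the small cube. Apply the construction to $U'$, obtaining maps $H'$ and $\hat b$. Set
$$H(a,b)=H'\big(\sigma(a-o),\,b+\hat b(-\sigma o)\big),\qquad k(a)=\big(a,\ \hat b(\sigma(a-o))-\hat b(-\sigma o)\big).$$
Properties (i) and (ii) and the bound on $G$ are preserved, and $k(0)=0$. For (iii), take $o=a^*/2$. Then $U'=-U'$ and $\hat b$ is even. ∎

We now place all these families in one plant, sending their complex signals through a single real channel at different times.

The state is $x=(s,w,\zeta)$. The vector $s$ consists of *slots* $s^{j,n}\in\mathbb C^2$, for $0\le j\le m$ and $0\le n<N$. The register is $w=(w^0,\dots,w^{N-1})\in\mathbb R^N$, and $\zeta$ is an unmeasured state specified later. With $\xi=(s,w)$, the plant before disturbances are added is
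$$s_{t+1}=\Phi(\xi_t,\zeta_t),\qquad w_{t+1}=Sw_t+\mathsf e\,(u_t+r_t),\qquad\zeta_{t+1}=0,\tag{6}$$
$$Cx=Cs=\sum_{j=0}^m\big(\operatorname{Re}e_1^\top s^{j,0}+\operatorname{Im}e_1^\top s^{j,L}\big).$$
Here $S$ is the left shift and $\mathsf e$ is the last unit vector, so $w$ stores the previous $N$ inputs. Define
$$[w]=\big(w^{l+1}+iw^{L+l+1}\big)_{0\le l<L}\in\mathbb C^L.$$

Let $\mathcal M$ be the convex hull of the following real-linear maps from $\xi$ to $s$.

- A *shift* copies one slot $(j,n)$, with $n<N-1$, to slot $(j,n+1)$.
- An *update* writes $\omega\,(H(0)s^{j,N-1}+G[w])$ to slot $(j,0)$, where $H\in\mathcal H_j$, $\omega\in\mathbb C$ and $|\omega|\le1$.
- A *leak* is any map of norm at most $\varepsilon$.

Shifts and updates are called *moves*. Each move has one source slot and one target slot, and sets every slot other than its target to zero. The set $\mathcal M$ is compact and convex, with $0$ in its interior.

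**Lemma 3.** *There is an $\varepsilon\in(0,1]$, depending only on $U$ and $N$, with the following property. If $\Phi$ is smooth and globally Lipschitz, and $\partial\Phi/\partial\xi\in\mathcal M$ everywhere, then every $\mathcal K_a$ is strongly admissible for (6).*

*For fixed $a$, this remains true with $\mathcal M$ replaced by a sufficiently small convex neighborhood. For fixed $a$ and $\Phi$, it also survives adding to $f$ a map with a sufficiently small Lipschitz constant.*

*Proof.* Realize (3) by storing past measurements. Cells used only by vanishing final taps may be omitted. We first prove uniform exponential stability of the unforced linear loop with state $(s,w,\phi)$ in which
$$s_{t+1}=M_t\xi_t,\qquad M_t\in\mathcal M\text{ arbitrary}.$$
The state at a given time is affine in each $M_t$ separately. It therefore suffices to treat sequences of moves and leaks.

Below, $c_1,c_2,c_3$ depend only on $U$ and $N$, and not on $a$ or $\varepsilon$. For $t\ge2N$, put $\hat s_t=\max_{t-2N\le t'\le t}|s_{t'}|$. The register and the controller state are then bounded by a constant times $\hat s_t$. Lemma 2(i) at $a=0$ gives $\|H(0)\|\le\beta_0$, so
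$$|s_{t+1}|\le\beta_0|s_t|+c_1\varepsilon\hat s_t.\tag{7}$$

Call $t$ a *break* if $M_t$ is a leak, or if $M_{t-1}$ and $M_t$ are moves and the source of $M_t$ differs from the target of $M_{t-1}$. In the second case the source slot is empty. So at every break $t\ge2N$,
$$|s_{t+1}|\le c_1\varepsilon\hat s_t.\tag{8}$$

Suppose that $2N\le t_1<t$ and that there is no break strictly between $t_1$ and $t$. From time $t_1+2$ to time $t$, at most one slot $(j,n)$ is occupied. Its index $j$ is fixed and $n$ advances cyclically.

Consider a complete cycle in this interval that starts at a time $t_*\ge t_1+L+1$, with a vector $v$ in slot $(j,0)$. The previous $L-1$ measurements vanish. During the cycle, the only nonzero measurements are
$$y_{t_*}=\operatorname{Re}e_1^\top v,\qquad y_{t_*+L}=\operatorname{Im}e_1^\top v.$$
At the update we therefore have $[w]=k(a)\,e_1^\top v$. The cycle replaces $v$ by $\omega H(k(a))v$ for some $H\in\mathcal H_j$.

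Choose $\lambda\in[\frac12,1)$ with $\lambda^N\ge\alpha_a$. If the interval is long enough, the first such cycle starts by time $t_1+2N$. Until then, iterating (7) bounds $|s|$ by a constant times $|s_{t_1+1}|+\varepsilon\hat s_{t_1}$. Afterwards, shifts preserve $|s|$ and Lemma 2(i) applies to the completed cycles. Since $\lambda\ge\frac12$, these bounds give
$$|s_t|\le c_2\lambda^{t-t_1}\big(|s_{t_1+1}|+\varepsilon\hat s_{t_1}\big).\tag{9}$$
If $t_1$ is itself a break, then (8) yields
$$|s_t|\le c_3\varepsilon\lambda^{t-t_1}\hat s_{t_1}.\tag{10}$$

Fix $\varepsilon\le1$ with $2^{2N}c_3\varepsilon\le1$. Let the initial state have norm one. There is a constant $\Gamma$, independent of the switching sequence, such that $|s_t|\le\Gamma\lambda^t$ for $t\le2N$ and for every $t$ with no break in $(2N,t)$. For the latter times, use (9) with $t_1=2N$.

The same bound follows for all other $t$ by induction. Indeed, let $t_1$ be the last break before $t$. The induction hypothesis gives $\hat s_{t_1}\le2^{2N}\Gamma\lambda^{t_1}$, and (10) gives $|s_t|\le\Gamma\lambda^t$. This proves uniform exponential stability.

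Write $X=(s,w,\phi)$, and let $\nu(X_0)$ be the supremum of $\lambda^{-t}|X_t|$ over all times and switching sequences. This is a norm in which every closed-loop matrix has gain at most $\lambda$.

By convexity of $\mathcal M$, each difference $\Phi(\xi^1,\zeta)-\Phi(\xi^2,\zeta)$ equals $M(\xi^1-\xi^2)$ for some $M\in\mathcal M$. Two solutions of the nonlinear loop with equal inputs therefore satisfy
$$\nu(X^1_{t+1}-X^2_{t+1})\le\lambda\,\nu(X^1_t-X^2_t)+c\,|\zeta_t^1-\zeta^2_t|,\qquad\zeta^1_{t+1}=\zeta^2_{t+1},$$
for some $c>0$. The loop contracts in the norm $\nu(X)+(c/\lambda)|\zeta|$.

The inputs enter additively through constant matrices, and $z$ is linear in the state and inputs. Convolution with $\lambda^t$ then gives the Lipschitz property. The last two claims follow because $\lambda<1$. ∎

Fix this $\varepsilon$. For an $N$-periodic sequence $\Delta u$, put
$$q(\Delta u)=(\Delta u_l+i\Delta u_{L+l})_{0\le l<L},\qquad \mathcal O=\{\Delta u\in\mathbb R^N:\ |\Delta u|<1/\varepsilon,\ q(\Delta u)\in\Omega\}.$$
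The set $\mathcal O$ is bounded and open, and contains $0$. By Lemma 2(ii),
$$\Delta u\in\mathcal O\ \Longrightarrow\ (\Delta u_0,\dots,\Delta u_{m-1})\in U.\tag{11}$$
The last lemma shows that the switched system can turn any input outside $\mathcal O$ into the pulse train.

**Lemma 4.** *Let $\Delta u\notin\mathcal O$ and $w_t=(\Delta u_{t-N},\dots,\Delta u_{t-1})$. There are $N$-periodic sequences $M_t\in\mathcal M$ and $s_t$ such that $\xi_t=(s_t,w_t)$ satisfies*
$$s_{t+1}=M_t\xi_t,\qquad Cs_t=p_t,\qquad1\le|\xi_t|\le c\,(1+|\Delta u|),$$
*where $c$ does not depend on $\Delta u$.*

*Proof.* Suppose first that $|\Delta u|\ge1/\varepsilon$. Let $s_t$ have $p_te_1$ in slot $(0,0)$ and zero elsewhere. The map $(s,w)\mapsto s_{t+1}w_t^\top w/|w_t|^2$ is a leak, and serves as $M_t$.

Otherwise $q=q(\Delta u)\notin\Omega$. Then some $H\in\mathcal H_j$, some $v\ne0$ and some $|\omega|\le1$ satisfy $\omega H(q)v=v$. Equivalently,
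$$(I-\omega H(0))\,v=\omega\,Gq\,e_1^\top v.$$
By Lemma 2(i) at $a=0$, the matrix on the left has an inverse of norm at most $\beta_0/(1-\alpha_0)$. Hence $e_1^\top v\ne0$. Normalize $v$ so that $e_1^\top v=1$, which gives
$$1\le|v|\le\beta_0|q|/(1-\alpha_0).$$

Let $s_t$ have $v$ in slot $(j,t\bmod N)$ and zero elsewhere. Then $Cs_t=p_t$. Use shifts at $t=0,\dots,N-2$, and the update given by $H$ and $\omega$ at $t=N-1$. Since $[w_{N-1}]=q$, that update returns $v$. ∎

Both remaining proofs use *slow cutoffs*. For any $R,\sigma>0$, there is a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,R]$ and satisfies $|t\chi'(t)|\le\sigma$. To obtain it, compose a fixed smooth step with a small multiple of $\log(t/R)$. The Jacobian of $\xi\mapsto\chi(|\xi|)\xi$ is then within $\sigma$ of $\chi(|\xi|)I$.

### Proof of Theorem 1

*a) The plant.* Take $\zeta\in\mathbb R$. Let $M^{(1)},M^{(2)},\dots$ be a dense sequence in the interior of $\mathcal M$. Every tail of this sequence is dense in $\mathcal M$.

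The segment from $0$ to $M^{(n)}$ is a compact subset of the interior of $\mathcal M$. We can therefore choose a slow cutoff $\chi_n$, equal to one on $[0,n]$, such that the Jacobian of $\chi_n(|\xi|)M^{(n)}\xi$ always lies in $\mathcal M$. Let its support be contained in $[0,R_n]$.

Choose smooth bumps $\vartheta_n:\mathbb R\to[0,1]$ with pairwise disjoint compact supports. We require that $\vartheta_n$ is supported in $(n,\infty)$, has $|\vartheta_n'|\le1/R_n$, and equals one at some point $\zeta^{(n)}$. Define
$$\Phi(\xi,\zeta)=\sum_{n\ge1}\vartheta_n(\zeta)\,\chi_n(|\xi|)\,M^{(n)}\xi.$$
The sum is locally finite, and at most one term is nonzero at each point. Thus $\Phi$ is smooth, $\partial\Phi/\partial\xi\in\mathcal M$, and $|\partial\Phi/\partial\zeta|\le\max_{M\in\mathcal M}\|M\|$. This proves H1.

By Lemma 3, every $\mathcal K_a$ is strongly admissible. The case $a=0$ proves H2. The number of states is $4(m+1)N+N+1$.

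*b) The experiment.* In steady state under $\pm d^\star$, we have $\zeta=0$. Hence $s=0$ and $y=\pm p$, whatever the controller. For $\mathcal K_a$, this gives $\Delta u_l=k_l(a)$ for $0\le l<L$. Therefore $\mathcal R(\mathcal K_a)=a$, which proves part 2.

*c) Arbitrary admissible controllers.* Let $\mathcal K$ be admissible, with gain $\gamma$ in Definition 3. The experiment gives periodic solutions $\phi^\pm$ of (2), with measurements $\pm p$ and controls $u^\pm$. Put $\bar u=\frac12(u^++u^-)$.

Suppose that $\Delta u\notin\mathcal O$. Take $M_t$ and $\xi_t$ from Lemma 4, and let $R=\max_t|\xi_t|$. Given $\sigma>0$, choose periodic indices $n_t\ge R$ with $\|M^{(n_t)}-M_t\|\le\sigma$. Set
$$x_t^\pm=(\pm\xi_t,\ \zeta^{(n_t)}),\qquad d^\pm_{x,t}=\big(\pm(M_t-M^{(n_t)})\xi_t,\ -\bar u_t\mathsf e,\ \zeta^{(n_{t+1})}\big),\qquad d_y^\pm=0.$$
Substitution in (6) shows that $x^\pm$ solves the plant equation with control $u^\pm$, disturbance $d^\pm$ and $r=0$. Its measurement is $\pm p$. Hence $(x^\pm,\phi^\pm)$ are closed-loop solutions.

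At every time, $|x_t^+-x_t^-|\ge2$ and $|d_t^+-d_t^-|\le2\sigma R$. Divide the inequality in Definition 3 by $\sqrt{T+1}$ and let $T\to\infty$. We obtain $1\le\gamma\sigma R$, which fails for small $\sigma$.

Thus $\Delta u\in\mathcal O$, and (11) proves part 1. Finally, $a\mapsto\mathcal K_a$ is continuous by Lemma 1, and $\mathcal R$ is a continuous left inverse of it. This gives the retraction. ∎

### Proof of Theorem 2

Take $m=1$, $N=5$, and
$$U=(-\tfrac\eta4,\tfrac\eta4)\cup(1-\tfrac\eta4,1+\tfrac\eta4).$$
By Lemma 2(iii), we can take $k(0)=(0,0)$ and $k(1)=(1,0)$. These are the controllers $\mathcal K^0$ and $\mathcal K^1$. We first prove the theorem with $d^\circ=d^\star$ and some finite amplitude $d_0$ in place of $\bar d$.

*a) The plant.* Write $\mathcal M_\sigma$ for the closed $\sigma$-neighborhood of $\mathcal M$. Choose $\sigma>0$ so that Lemma 3 applies with $\mathcal M_{3\sigma}$ at both $a=0$ and $a=1$.

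Let $\zeta$ range over the space of matrices containing $\mathcal M$. Take a smooth bump $\vartheta$ with values in $[0,1]$, equal to one on $\mathcal M_\sigma$ and zero outside $\mathcal M_{2\sigma}$.

By Lemma 4, the vectors $\xi_t$ associated with $\Delta u\in\partial\mathcal O$ have a common bound $R$. Take a slow cutoff $\chi$ equal to one on $[0,R+1]$, and a number $R'$ larger than twice the radius of its support. Define
$$\Psi(\xi)=\sum_{n\in R'\mathbb Z^{\dim\xi}}\chi(|\xi-n|)\,(\xi-n),\qquad\Phi(\xi,\zeta)=\vartheta(\zeta)\,\zeta\,\Psi(\xi).$$
The summands have disjoint supports. So $\Psi$ and $\Phi$ are smooth, bounded and globally Lipschitz. If the cutoff is slow enough, then $\partial\Phi/\partial\xi\in\mathcal M_{3\sigma}$ everywhere.

By Lemma 3, H1 and H2 hold. Moreover, $\mathcal K^0$ and $\mathcal K^1$ are strongly admissible for $f+\tilde f$ when $\delta$ is small.

*b) The cost.* Below, constants in $O(\delta)$ depend only on the unperturbed construction, and not on $\tilde f$ or the controller.

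Consider any controller whose closed loop entrains to $\pm d^\star$. In steady state, $\zeta=O(\delta)$. Since $\Psi$ is bounded, $s=O(\delta)$ and $y^\pm=\pm p+O(\delta)$. The register holds the last $N$ values of $u^\pm\mp p$, up to $O(\delta)$. Therefore
$$\sqrt J=\Big(\tfrac12|u^+-p|^2+\tfrac12|u^-+p|^2\Big)^{1/2}+O(\delta)\ \ge\ |1-\Delta u_0|-O(\delta).\tag{12}$$
In particular, $\sqrt{J(\mathcal K^0)}=1+O(\delta)$ and $\sqrt{J(\mathcal K^1)}=O(\delta)$. This proves part 1 for small $\delta$.

*c) Two periodic solutions.* Suppose that such a controller has $\Delta u\in\partial\mathcal O$. We construct one disturbance under which it has two periodic closed-loop solutions.

Take $M_t$ and $\xi_t=(s_t,w_t)$ from Lemma 4. Since $\Delta y=p+O(\delta)$, there is a periodic $s'_t=s_t+O(\delta)$ with $Cs'_t=\Delta y_t$. Round $\bar u_t=\frac12(u_t^++u_t^-)$, periodically in $t$, to a nearest point $\hat u_t\in R'\mathbb Z$. Put $\hat w_t=(\hat u_{t-N},\dots,\hat u_{t-1})$.

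Let $E_t=(E^s_t,E^w_t,E^\zeta_t)$ be any $N$-periodic sequence with $|E_t|\le\delta$. Define $w'$ and $\zeta'$ as the unique periodic solutions of
$$w'_{t+1}=Sw'_t+\mathsf e\,\Delta u_t+E^w_t,\qquad\zeta'_{t+1}=E^\zeta_t.$$
Then $\xi'_t:=(s'_t,w'_t)=\xi_t+O(\delta)$, so $\frac12\le|\xi_t'|\le R+1$ for small $\delta$. Put
$$M'_t=M_t+\frac{(s'_{t+1}-E^s_t-M_t\xi'_t)\,\xi_t'^\top}{|\xi'_t|^2}=M_t+O(\delta),$$
$$x_t^\pm=(\pm s'_t,\ \hat w_t\pm w'_t,\ M'_t\pm\zeta'_t).$$

For small $\delta$ we have $M_t'\pm\zeta_t'\in\mathcal M_\sigma$. The point $(0,\hat w_t)$ belongs to the lattice defining $\Psi$. Hence $\Phi(x_t^\pm)=\pm(M'_t\pm\zeta'_t)\xi'_t$. Half the difference of these two vectors is $M_t'\xi_t'=s'_{t+1}-E^s_t$. It follows that
$$\Delta x_{t+1}=\tfrac12\big(f(x_t^+)-f(x_t^-)\big)+B\Delta u_t+E_t.\tag{13}$$

The map
$$E\longmapsto\Big(\tfrac12\big(\tilde f(x^+_t)-\tilde f(x^-_t)\big)\Big)_t$$
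is continuous and sends the compact convex set of allowed sequences into itself. Choose a fixed point by Brouwer's theorem. By (13) and $C\Delta x=\Delta y$, the disturbances
$$d_{x,t}=x^\pm_{t+1}-(f+\tilde f)(x_t^\pm)-Bu_t^\pm,\qquad d_{y,t}=y_t^\pm-Cx_t^\pm$$
do not depend on the sign. Averaging over the sign gives
$$d_{x,t}=\big(0,\ (\hat u_t-\bar u_t)\mathsf e,\ M_{t+1}\big)+O(\delta),\qquad d_{y,t}=O(\delta).$$
Their amplitude is at most a constant $d_0$ independent of the controller and of $\tilde f$. Enlarge $d_0$ so that it also bounds $d^\star$.

Together with the controller's periodic states from the experiment, $x^+$ and $x^-$ are two distinct periodic closed-loop solutions under this one disturbance. The closed loop does not entrain to it.

*d) Connectedness.* Consider a policy class as in part 2. By Lemma 1, $\theta\mapsto\Delta u(\theta)$ is continuous. Its image is connected, contains $0$, and avoids $\partial\mathcal O$ by c). It therefore lies in $\mathcal O$.

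By (11), $\Delta u_0(\theta)$ always lies in $U$, and so stays in the interval containing $0$. Now (12) gives
$$\sqrt{J(\mathcal K_\theta)}\ge1-\eta/4-O(\delta).$$
Since $(1-\eta/4)^2>1-\eta$, part 2 follows for small $\delta$.

*e) Rescaling.* Put $c=\bar d/d_0$. Replace $f$ by $x\mapsto cf(x/c)$, take $d^\circ=cd^\star$, and replace $\delta$ by $\min\{1,c\}\delta$. Multiplying all signals by $c$ gives a bijection between the policy classes of the two plants. It fixes $\mathcal K^0$ and $\mathcal K^1$, preserves admissibility and entrainment, and multiplies every cost by $c^2$. ∎
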